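# Risk Analysis of Rollover and Shared Data Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless service providers (WSPs) reduce overage charges either by rolling quota over time or by letting a family share it. This raises the question of which plan a family should prefer. We compare a plan shared by $n$ users with individual rollover plans whose quota is valid for $n$ months and is spent newest first. Usage is bounded, independent and identically distributed (i.i.d.) across users and months, and rollover users have subscribed for at least $n-1$ months. A classical cyclic argument shows that the two plans have the same expected cost. We prove that rollover is nevertheless the safer plan: for every such usage distribution and every horizon, it stochastically dominates sharing at order $\min(n,4)$. In particular, every risk-averse two-user family weakly prefers one-month rollover. The order improves to $\min(n,3)$ when the family weighs a switch to sharing after at least $2n-2$ rollover months, for a multiple of $n$ months, and counts all its bills. For every $n\ge3$, second-order dominance can fail. We also derive the exact distribution of the rollover bill and a closed-form variance gap between the plans.

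## 1 Introduction

Rollover and shared data plans are two common remedies for unused data quota. Under AT&T's rollover rule, leftover quota survives for one more month and is drawn only when the new month's quota has run out. Under a shared plan, leftover quota goes to another family member in the same month.

Wang and Duan [1] study when competing WSPs should launch each plan. As an input to their games, they compute the expected cost of each plan under uniform usage. Placed side by side, their Lemmas 2.1 and 2.2 show something that [1] does not discuss: two heavy users who share pay exactly as much on average as two heavy users who roll over. This leads to the key question of this paper: is a month of rollover worth exactly one family member, and if so, which plan leaves the family with the riskier bill?

Several works analyze one of the two plans. Shared plans are studied in [2] and rollover plans in [3]. The work in [4] ranks rollover rules by expected overage, and [5] designs contracts with longer billing periods. Newest-first rollover is also a last-in-first-out perishable inventory with constant orders. The closest mathematical work is that of Cohen and Pekelman [6], who describe the age distribution of such an inventory by ladder heights and bound its expected shortages. Without expiry, cumulative overage is the maximum of a random walk, whose mean and distribution are given by Kac [7] and Spitzer [8]. To our knowledge, neither the distribution of cumulative overage with expiry nor its risk comparison with sharing has been obtained.

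We assume bounded i.i.d. usage, and match a quota lifetime of $n$ months with a family of $n$ users. Unless called new, rollover users have subscribed for at least $n-1$ months. The contributions are as follows.

- *Exact relation between the plans:* The expected costs coincide, as a short consequence of classical fluctuation theory (Proposition 3.1). Beyond the mean, the distribution of the rollover bill is given by truncating the reciprocal of Spitzer's series at degree $n$ (Theorem 3.1).
- *Stochastic dominance of rollover:* Over every horizon, rollover dominates sharing at order $\min(n,4)$, and at order $\min(n,3)$ for log-concave usage (Theorem 4.1). Order $\min(n,3)$ also holds without log-concavity for the total bill when sharing would start after at least $2n-2$ months and last a multiple of $n$ months (Theorem 4.2). That order is optimal for each $n$.
- *Size of the risk gap:* The long-run variances differ by an explicit quadratic function of expected overages. Sharing has between one and $n$ times the variance of rollover, and the factor $n$ is sharp (Proposition 4.2).

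Section 2 gives the model. Section 3 derives expected costs and cost distributions, Section 4 compares risks, and Section 5 concludes. Longer proofs are in the appendices.

## 2 System Model and Problem Formulation

As in [1], each user pays a monthly fee $P$ for quota $B$, and a unit price $p$ for overage. The fees are the same under both plans, so we set $p=1$ and use "bill" to mean overage.

A family has $n\ge2$ members. Except in Corollary 3.1, their monthly usages are bounded and i.i.d. across members and months. For one member with usage $u(t)$, $t\in\mathbb Z$, let $X_t=u(t)-B$. Define the walk $W$ by $W_0=0$ and $W_t-W_{t-1}=X_t$, and write $x^+=\max(x,0)$.

The *transform* of a bill $U$ is $\mathbb E e^{\theta U}$, and we suppress the argument $\theta$. Table 1 collects the notation.

**Table 1: Key Notation**

| Symbol | Description |
|---|---|
| $M_k$ | $\max_{0\le j\le k}W_j$ |
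| $a_k$ | $\mathbb E W_k^+/k$, the expected bill per user when $k$ users share |
| $g_k,\ h_k$ | transforms of $W_k^+$ and $M_k$, with $h_k=0$ for $k<0$ |
| $R_T$ | an established user's rollover bill over $T$ months |
| $Z_T$ | transform of $R_T$, with $Z_T=1$ for $T\le0$ |
| $N_T$ | the same for a new user, with $N_0=1$ and $N_T=0$ for $T<0$ |
| $U^r_T,\ U^s_T$ | the family's $T$-month bills under rollover and sharing |

### 2.1 Problem Formulation for Rollover Data Plan

Quota issued in month $t$ is valid in months $t,\dots,t+n-1$. Overage is charged only when no valid quota remains. Unless stated otherwise, the newest quota is spent first, so $n=2$ is the rule in [1]. A user is *established* if the subscription began at least $n-1$ months before the first counted month, and *new* if it begins in that month.

**Lemma 2.1.** *An established user's bill in month $t$ is*

$$O_t=\Big(W_t-\max_{t-n\le j\le t-1}W_j\Big)^+=\min_{1\le j\le n}(X_{t-j+1}+\dots+X_t)^+. \tag{1}$$

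*Under any other order of spending quota, the bill is at most $O_t$.*

**Proof:** Quota issued after month $t-n$ has priority over older quota, and none of it expires before month $t$ ends. Its stock therefore follows $I_j=(I_{j-1}-X_j)^+$ from $I_{t-n}=0$. This gives $I_{t-1}=\max_{t-n\le j\le t-1}W_j-W_{t-1}$. No older quota is valid in month $t$, so the bill is $(X_t-I_{t-1})^+$, which is (1).

Under any order, overage in month $t$ means that the quota of the last $j\le n$ months was fully spent during those months. The overage is then at most $X_{t-j+1}+\dots+X_t$. ∎

For a new user starting in month 1, the maximum in (1) is restricted to $j\ge0$. Hence $N_T=h_T$ for $T\le n$. For an established user, $R_T=O_1+\dots+O_T$. The family's bill $U_T^r$ is the sum of $n$ independent copies of $R_T$.

### 2.2 Problem Formulation for Shared Data Plan

The family pools quota $nB$ each month and carries nothing forward. Its bill $U^s_T$ is the sum of $T$ independent copies of $W_n^+$.

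To compare bills, we write $V\preceq_m U$ if

$$\mathbb Ef(V)\le \mathbb Ef(U)\quad\text{for all } f\in C^m[0,\infty)\text{ with } f',\dots,f^{(m)}\ge0 .$$

This is $m$th-order stochastic dominance, written for a loss function $f$. The conditions on $f''$, $f'''$ and $f^{(4)}$ are known as risk aversion, prudence and temperance [9]. A lower order gives a stronger conclusion.

## 3 Expected Cost and Cost Distribution

We first show that the coincidence in [1] holds in general. The proof is the cyclic argument behind the ballot theorem [10]. The statement also follows from (1) and Kac's formula $\mathbb EM_k=a_1+\dots+a_k$ [7].

**Proposition 3.1.** *We have $\mathbb EO_t=a_n$, and so $\mathbb EU^r_T=\mathbb EU^s_T$ for every $T$.*

**Proof:** Extend $X_1,\dots,X_n$ periodically and apply (1) to the periodic sequence. If $W_n\le0$, every bill is zero. If $W_n>0$, the maximum over the previous $n$ times equals the maximum over the whole past. The bills are then the increments of the running maximum, which rises by $W_n$ per period. In both cases the $n$ bills of a period sum to $W_n^+$. Each of them has the distribution of $O_t$. ∎

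A WSP thus loses the same expected revenue from identical users under both plans. Unequal users, such as the (heavy, light) families of [1], can break the tie.

**Corollary 3.1.** *Suppose that usages are bounded and independent, and that member $j$ has a time-invariant distribution $F_j$. If the $F_j$ are pairwise comparable in the usual stochastic order, the expected bill under sharing is at most that under rollover.*

**Proof:** By [11, Theorem 3.6], every convex function has no larger mean under $F_1*\dots*F_n$ than under $\frac1n\sum_jF_j^{*n}$. Apply this to $(x-nB)^+$, and use Proposition 3.1 for each member. ∎

We return to identical users. Spitzer's identity [8] states that

$$H(z):=\sum_{k\ge0}h_kz^k=\exp\Big(\sum_{k\ge1}\frac{g_k}{k}z^k\Big). \tag{2}$$

Write $Q(z)=1/H(z)=\sum_{\ell\ge0}c_\ell z^\ell$, so that $c_0=1$ and $c_1=-h_1$.

Let $\mathcal P$ be the set of functions $\int e^{\theta x}\rho(dx)$, where $\rho$ is a finite nonnegative measure with compact support in $[0,\infty)$. It is closed under sums and products. Unless another range is shown, $\sum_{t,i}$ runs over $t,i\ge1$ with $t+i\le n$.

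**Lemma 3.1.** *We have $c_\ell\in\theta\mathcal P$ for $\ell\ge2$. For $b\ge0$ and $0\le k\le n$,*

$$Z_{b+k}=Z_bh_k-\sum_{t,i}c_{t+i}Z_{b-i}h_{k-t}, \tag{3}$$

*and the same holds with $N$ in place of $Z$. Moreover,*

$$g_n=h_n-\sum_{t,i}c_{t+i}h_{n-t-i}. \tag{4}$$

The proof is in Appendix A. The term $(t,i)$ in (3) accounts for quota issued in the $i$th month before a given date and spent in the $t$th month after it.

**Theorem 3.1.** *For a new user,*

$$\sum_{T\ge0}N_Tz^T=\frac{1}{\Big[\exp\big(-\sum_{k=1}^n g_kz^k/k\big)\Big]_{\le n}},$$

*where $[\,\cdot\,]_{\le n}$ deletes the powers of $z$ above $n$. For an established user, $\sum_{\ell=0}^nc_\ell Z_{T-\ell}=0$ for all $T\ge1$.*

**Proof:** Taking $k=1$ in (3) gives the recurrence for both $Z$ and $N$. The initial values of $N$ give $\sum_TN_Tz^T=1/\sum_{\ell\le n}c_\ell z^\ell$. Now use (2). ∎

The one-month bill distributions of families of sizes $1,\dots,n$ therefore determine the rollover bill distribution over every horizon.

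## 4 Risk Comparison between Rollover and Shared Data Plans

Two effects compete. Sharing ties the members' bills together but leaves different months independent. Rollover leaves the members independent but correlates each member's bills over time. The next theorem shows that the first effect prevails.

**Theorem 4.1.** *For bounded i.i.d. usage, every $n\ge2$ and every $T\ge1$,*

$$U^r_T\preceq_{\min(n,4)}U^s_T .$$

*The order can be lowered in two cases:*

- *If usage has a log-concave density, it can be taken as $\min(n,3)$.*
- *If $T$ divides $n$, it can be taken as $2$.*

*These conclusions also hold under any other order of spending rollover quota.*

The proof is in Appendix B. The theorem has the following consequences.

- For the two plans in [1], every risk-averse family of two identical users weakly prefers rollover, over any horizon.
- For every $n$, a family with constant absolute risk aversion weakly prefers rollover, since $e^{\theta x}$ has positive derivatives for $\theta>0$.
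- By the case $T=1$, so does any family that adds up discounted increasing convex losses of its monthly bills.

Next, consider a family that will use rollover for $b$ months. It decides in advance whether to stay or to switch to sharing for $T$ further months, and it evaluates its total bill. Switching now has the added attraction of making the later bills independent of the earlier ones.

**Theorem 4.2.** *For bounded i.i.d. usage, let $b\ge2n-2$ and let $T$ be a positive multiple of $n$. Then*

$$U^r_{b+T}\preceq_{\min(n,3)}U^r_b+U^s_T,$$

*where the two terms on the right are independent.*

The proof is in Appendix C. Risk aversion alone is not enough in either theorem once $n\ge3$.

**Proposition 4.1.** *For every $n\ge3$ and $b\ge0$, there are a quota, a two-point usage distribution and a multiple $T$ of $n$ for which $U^r_{b+T}\preceq_2U^r_b+U^s_T$ fails.*

**Proof:** Let $B=n-2$. Let usage be $0$ with probability $\varepsilon$ and $n-1$ otherwise.

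A shared month has no overage only if at least two members use nothing. So the bill on the right is zero with probability at most $\big(\binom n2\varepsilon^2\big)^T$.

By (1), a rollover user who uses nothing in months $1,n,2n-1,\dots$ has no overage. So the bill on the left is zero with probability at least $\varepsilon^{n\lceil (b+T)/(n-1)\rceil}$.

Since $n/(n-1)<2$, this exponent is less than $2T$ for large $T$. For small $\varepsilon$, the left bill is then more likely to be zero. Both bills are integers and have the same mean, so the left one has the larger expected loss for $f(x)=\max(x,1)$. The strict inequality survives smoothing of $f$. ∎

### 4.1 Long-Run Variance of the Bills

Let $v_r=\lim_{T\to\infty}\operatorname{Var}(R_T)/T$ and $v_s=\operatorname{Var}(W_n^+)/n$ be the long-run variances per user and month.

**Proposition 4.2.** *For bounded i.i.d. usage,*

$$v_s-v_r=\sum_{k=1}^{n-1}(a_k-a_n)(a_{n-k}-a_n). \tag{5}$$

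*Moreover, $v_r\le v_s\le nv_r$, and the factor $n$ cannot be reduced.*

The proof is in Appendix D.

*Observation 1:* For the plans in [1], the variance gap is the square of the expected saving.

Indeed, for $n=2$ the right side of (5) is $(a_1-a_2)^2$. For example, let usage be uniform on $[0,4]$ GB and let $B=3$ GB. Then $a_1=1/8$ and $a_2=1/24$. The variances are $v_s=11/288$ and $v_r=9/288$, so rollover lowers the variance by about 18% at no expected cost.

First-order dominance with equal means would force equal distributions, which this example rules out. Together with Proposition 4.1, this shows that the order in Theorem 4.2 is optimal for every $n$. The general order in Theorem 4.1 is optimal for $n=2,3$.

## 5 Conclusion

For established users with bounded i.i.d. usage, one more month of newest-first rollover saves exactly as much on average as one more family member. Rollover achieves this saving with less risk, in the sense of stochastic dominance of order at most four. When the members' usages are stochastically ordered rather than identical, sharing is weakly cheaper on average.

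Two questions remain. First, for $n\ge4$ we have not determined whether the best general order in Theorem 4.1 is three or four. Only the term $D_n$ of Appendix B is not shown to be of order three. Second, the timing games in [1] tie user churn to expected savings, and it would be useful to let churn respond to risk as well.

## Appendix A: Proof of Lemma 3.1

Number the $b+k$ months as $-b+1,\dots,k$, and let $R$ be the bill of the first $b$ of them. For $x\ge0$, define

$$\tau_x=\min\{t\ge1:W_t>x\},\qquad \sigma_x=\min\{i\ge1:W_{-i}>x\},$$

with $\min\emptyset=\infty$. For $1\le t\le n$, (1) says that $O_t$ is the Lebesgue measure of $\{x\ge0:\tau_x=t,\ \sigma_x>n-t\}$. Also, $M_k$ is the measure of $\{x\ge0:\tau_x\le k\}$. Hence

$$O_1+\dots+O_k=M_k-J_k,\qquad J_s:=\operatorname{Leb}\{x\ge0:\tau_x\le s,\ \tau_x+\sigma_x\le n\}.$$

For $0\le s\le k\le n$, put

$$A_b^s(k)=\mathbb Ee^{\theta(R+M_k-J_s)}, \tag{6}$$

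so that $Z_{b+k}=A_b^k(k)$.

Both $\tau_x$ and $\sigma_x$ are nondecreasing in $x$. The set defining $J_s$ is therefore an interval starting at $0$, and

$$e^{-\theta J_s}=1-\theta\sum_{t,i:\ t\le s}\int_0^\infty e^{-\theta x}\mathbf 1\{\tau_x=t,\ \sigma_x=i\}\,dx. \tag{7}$$

The months up to $0$ are independent of the later months, and we treat the two groups separately.

On $\{\tau_x=t\}$, the walk is at its running maximum at time $t$. So for $t\le k$,

$$\mathbb E[e^{\theta M_k};\tau_x=t]=\mathbb E[e^{\theta W_t};\tau_x=t]\,h_{k-t}.$$

On $\{\sigma_x=i\}$ with $i<n$, we have $W_j<W_{-i}$ for $-i<j\le0$, so these months have no overage by (1). The event depends only on the usage in these months, and earlier bills depend only on earlier usage. Therefore

$$\mathbb E[e^{\theta R};\sigma_x=i]=\mathbb P(\sigma_x=i)\,Z_{b-i}.$$

This includes $i>b$, where $R=0$ on the event. Substituting (7) into (6) gives

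$$A_b^s(k)=Z_bh_k-\theta\sum_{t,i:\ t\le s}\mu_{t,i}Z_{b-i}h_{k-t}, \tag{8}$$

where

$$\mu_{t,i}=\int_0^\infty\mathbb P(\sigma_x=i)\,\mathbb E[e^{\theta(W_t-x)};\tau_x=t]\,dx\in\mathcal P .$$

For a new user starting in month $-b+1$, replace $\sigma_x$ by $\infty$ whenever it exceeds $b$. The same argument gives (8) with $N$ in place of $Z$.

It remains to identify $\mu_{t,i}$, which does not depend on $n$. Apply the new-user formula with $s=k$ and a lifetime of at least $b+k$. For all $b,k\ge0$, it gives

$$h_{b+k}=h_bh_k-\theta\sum_{t\ge1}\sum_{i\ge1}\mu_{t,i}h_{b-i}h_{k-t}.$$

Multiply by $y^bz^k$ and sum. The left side becomes $(zH(z)-yH(y))/(z-y)$. Dividing by $H(y)H(z)$, we obtain

$$1-\theta\sum_{t\ge1}\sum_{i\ge1}\mu_{t,i}z^ty^i=\frac{zQ(y)-yQ(z)}{z-y}=1-\sum_{t\ge1}\sum_{i\ge1}c_{t+i}z^ty^i .$$

Thus $\theta\mu_{t,i}=c_{t+i}$. This proves that $c_\ell\in\theta\mathcal P$ for $\ell\ge2$, and (8) with $s=k$ becomes (3).

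Finally, logarithmic differentiation of (2) gives

$$1+\sum_{k\ge1}g_kz^k=\big(Q(z)-zQ'(z)\big)H(z)=\Big(1-\sum_{\ell\ge2}(\ell-1)c_\ell z^\ell\Big)H(z).$$

The coefficient of $z^n$ is (4). ∎

## Appendix B: Proof of Theorem 4.1

Write $\mathcal P_{j,m}=\theta^j\mathcal P+\dots+\theta^m\mathcal P$. Then $\mathcal P_{j,m}\mathcal P_{j',m'}\subseteq\mathcal P_{j+j',m+m'}$. We use three standard facts about bounded bills $U,V\ge0$.

**(F1)** *If $\mathbb Ee^{\theta U}-\mathbb Ee^{\theta V}\in\mathcal P_{1,m}$, then $V\preceq_mU$.*

Let $\rho_j$ be the measure attached to $\theta^j$. Comparing Taylor coefficients gives $\mathbb Ef(U)-\mathbb Ef(V)=\sum_j\int f^{(j)}d\rho_j$ for polynomials $f$. Polynomials are dense in $C^m$ on a compact interval, so the identity extends to all $f\in C^m$.

**(F2)** *If $\mathbb Ef(V)\le\mathbb Ef(U)$ for all nondecreasing $f$, then $\mathbb Ee^{\theta U}-\mathbb Ee^{\theta V}\in\mathcal P_{1,1}$. If the inequality holds for all nondecreasing convex $f$, the difference is in $\mathcal P_{1,2}$.*

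This follows by taking expectations in

$$e^{\theta u}=1+\theta\int_0^\infty e^{\theta x}\mathbf 1\{u>x\}dx=1+\theta u+\theta^2\int_0^\infty e^{\theta x}(u-x)^+dx .$$

**(F3)** *If $U$ and $V$ are nondecreasing functions of the same independent variables, then $\operatorname{Cov}(e^{\theta U},e^{\theta V})\in\mathcal P_{2,2}$.*

The covariance is $\theta^2\iint_{[0,\infty)^2} e^{\theta(x+y)}\operatorname{Cov}(\mathbf 1\{U>x\},\mathbf 1\{V>y\})\,dx\,dy$. The integrand is nonnegative, because nondecreasing functions of independent variables have nonnegative covariance [12].

The next lemma says that a stock of quota is better given to the longer of two usage histories. Its proof uses the antisymmetric-function method of Shanthikumar and Yao [13].

**Lemma B.1.** *Let $(C,I)$ be a bounded nonnegative pair, independent of the walk. Put $\Gamma_j=\mathbb Ee^{\theta(C+(M_j-I)^+)}$. For $0\le\alpha\le\beta$,*

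$$\Gamma_\alpha h_\beta-\Gamma_\beta h_\alpha\in\mathcal P_{1,2}.$$

*The difference is in $\mathcal P_{1,1}$ if $\alpha=0$ or if usage has a log-concave density.*

**Proof:** Condition on $(C,I)$, and define the antisymmetric function

$$\Delta(x,y)=f\big(C+y+(x-I)^+\big)-f\big(C+x+(y-I)^+\big).$$

Let $M'$ be an independent copy of $M$. By (F2), it suffices to show that $\mathbb E\Delta(M_\alpha,M'_\beta)\ge0$ for the relevant $f$.

Let $f$ be nondecreasing and convex. Then $\Delta$ is nondecreasing in $y$. For $y\le I$ this holds because the second term is constant. For $y\ge I$, $\Delta$ is the increment of $f$ over an interval of fixed length $(I-x)^+$ that moves right with $y$. Hence $\mathbb E\Delta(M_\alpha,M'_\beta)\ge\mathbb E\Delta(M_\alpha,M'_\alpha)=0$.

Now let $f$ be only nondecreasing. Then $\Delta(x,y)\ge0$ for $y\ge x$, which settles the case $\alpha=0$.

Suppose finally that $X_t$ has a log-concave density $q$. The variable $M_j$ has the time-$j$ distribution of the chain $L_j=(L_{j-1}+X_j)^+$ with $L_0=0$. Relative to $\delta_0+\operatorname{Leb}$, its kernel is

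$$K(x,y)=q(y-x)\quad(y>0),\qquad K(x,0)=\int_{-\infty}^0q(y-x)\,dy .$$

Log-concavity makes this kernel totally positive of order two, so it preserves the likelihood ratio order [14]. Apply it $\alpha$ times to $\delta_0$ and to the law of $M_{\beta-\alpha}$. The densities of $M_\alpha$ and $M_\beta$ then satisfy $\pi_\alpha(x)\pi_\beta(y)\ge\pi_\alpha(y)\pi_\beta(x)$ for $x<y$. Pairing $(x,y)$ with $(y,x)$ gives $\mathbb E\Delta(M_\alpha,M'_\beta)\ge0$. ∎

To apply the lemma, we use

$$M_{t+j}=M_t+\big(\widetilde M_j-(M_t-W_t)\big)^+, \tag{9}$$

where $\widetilde M$ is the running maximum of the walk restarted at time $t$.

*Step 1: Joining the members' histories.* By (1), every monthly bill is nondecreasing in the usages. So (F3) gives $Z_{b+k}-Z_bZ_k\in\mathcal P_{2,2}$ for $b,k\ge0$. By induction,

$$Z_{jT}-Z_T^j\in\mathcal P_{2,2}\qquad(j\ge1). \tag{10}$$

*Step 2: Replacing $n$ rollover months by one shared month.* Put $D_b=Z_bg_n-Z_{b+n}$. The transforms of $U^s_T$ and $U^r_T$ differ by

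$$g_n^T-Z_T^n=(Z_{nT}-Z_T^n)+\sum_{j=0}^{T-1}g_n^{T-1-j}D_{jn}. \tag{11}$$

By (3) and (4),

$$D_b=\sum_{t,i}c_{t+i}\big[Z_{b-i}h_{n-t}-Z_bh_{n-t-i}\big]. \tag{12}$$

For $b=0$, the bracket is $h_{n-t}-h_{n-t-i}$, which lies in $\mathcal P_{1,1}$ by (F2). So $D_0\in\mathcal P_{2,2}$.

*Step 3: The terms with $b\ge n$.* Fix $(t,i)$, and put $k=n-t$, $k'=k-i$ and $b'=b-k\ge1$. The bracket in (12) is $Z_{b'+k'}h_k-Z_{b'+k}h_{k'}$. Applying (3) to both terms turns it into

$$\sum_{t',i'}c_{t'+i'}Z_{b'-i'}\big(h_{k'}h_{k-t'}-h_kh_{k'-t'}\big).$$

If $t'>k'$, the last factor is $h_{k'}h_{k-t'}\in\mathcal P$.

If $t'\le k'$, apply Lemma B.1 to the restarted walk, with $(C,I)=(M_{t'},M_{t'}-W_{t'})$, $\alpha=k'-t'$ and $\beta=k-t'$. By (9), $\Gamma_j=h_{t'+j}$. So the last factor lies in $\mathcal P_{1,2}$.

Since $c_{t+i}c_{t'+i'}\in\mathcal P_{2,2}$, we conclude that $D_b\in\mathcal P_{2,4}$. As $k'\le n-2$, this improves in three cases.

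- For $n=2$, the case $t'\le k'$ never occurs, so $D_b\in\mathcal P_{2,2}$.
- For $n=3$, it occurs only with $\alpha=0$, so $D_b\in\mathcal P_{2,3}$.
- For log-concave usage, Lemma B.1 gives $D_b\in\mathcal P_{2,3}$.

Now (10), (11) and (F1) prove the general claim and the log-concave claim.

If $T$ divides $n$, then $g_n-Z_T^{n/T}=D_0+(Z_n-Z_T^{n/T})\in\mathcal P_{2,2}$. The difference of the $T$th powers is this function times an element of $\mathcal P$, which gives order two.

Other spending orders are covered by Lemma 2.1, since $f$ is nondecreasing. ∎

## Appendix C: Proof of Theorem 4.2

We show that $D_b\in\mathcal P_{2,3}$ for $b\ge2n-2$.

Fix $\ell=t+i$ in (12), and put $y_t=Z_{b-\ell+t}h_{n-t}$. Summation by parts gives

$$\sum_{t=1}^{\ell-1}(y_t-y_\ell)=\sum_{t=1}^{\ell-1}t\,(y_t-y_{t+1}).$$

Hence $D_b=\sum_{s=0}^{n-2}E_s$, where

$$E_s=\sum_{t,i:\ t>s}c_{t+i}\big[Z_{b-i}h_{n-t}-Z_{b+1-i}h_{n-1-t}\big].$$

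Put $b_i=b+1-n-i$, which is nonnegative because $i\le n-1$. We claim that

$$E_s=\sum_{t,i:\ t>s}c_{t+i}\big[A^s_{b_i}(n-1)\,h_{n-t}-A^s_{b_i}(n)\,h_{n-1-t}\big]. \tag{13}$$

By (3) and (8), for $k\in\{n-1,n\}$,

$$A^s_{b_i}(k)=Z_{b_i+k}+\sum_{t',i':\ t'>s}c_{t'+i'}Z_{b_i-i'}h_{k-t'}.$$

Substitute this into the right side of (13). The terms $Z_{b_i+k}$ give $E_s$. The remainder is

$$\sum_{t,i:\ t>s}\ \sum_{t',i':\ t'>s}c_{t+i}c_{t'+i'}Z_{b+1-n-i-i'}\big(h_{n-1-t'}h_{n-t}-h_{n-t'}h_{n-1-t}\big).$$

It changes sign when $(t,i)$ and $(t',i')$ are exchanged, so it is zero. This proves (13).

Now fix a term of (13), and let $R$ be the bill in (6) with $b_i$ in place of $b$. Put

$$C=R+M_t-J_s,\qquad I=M_t-W_t .$$

Since $s<t$, this pair depends only on months up to $t$. It is nonnegative because $J_s\le M_s\le M_t$. By (6) and (9), $A^s_{b_i}(t+j)=\Gamma_j$ for $0\le j\le n-t$. Lemma B.1, with $\alpha=n-1-t$ and $\beta=n-t$, puts the bracket in $\mathcal P_{1,2}$. Thus $D_b\in\mathcal P_{2,3}$. For $n=2$, Appendix B gives $D_b\in\mathcal P_{2,2}$.

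Write $T=mn$. Telescoping gives

$$Z_bg_n^m-Z_{b+T}=\sum_{j=0}^{m-1}g_n^{m-1-j}D_{b+jn}\in\mathcal P_{2,\min(n,3)}.$$

The difference of $n$th powers, $Z_b^ng_n^T-Z_{b+T}^n$, lies in the same set. The theorem follows from (F1). ∎

## Appendix D: Proof of Proposition 4.2

Put $d_k=a_k-a_n$, fix $b\ge n$, and compare the coefficients of $\theta^2$ in (12).

The two transforms in $D_b$ belong to bills with equal means. The sequence $O_t$ is stationary and $(n-1)$-dependent, so $\operatorname{Var}R_{b+n}-\operatorname{Var}R_b=nv_r$. The coefficient on the left is therefore $n(v_s-v_r)/2$.

Differentiating (2) at $\theta=0$ gives $c_\ell=\theta(a_{\ell-1}-a_\ell)+O(\theta^2)$ for $\ell\ge2$. By Kac's formula and Proposition 3.1, the bracket in (12) is $\theta\sum_{k=t}^{t+i-1}d_{n-k}+O(\theta^2)$. The coefficient on the right is thus

$$\sum_{k=1}^{n-1}d_{n-k}\sum_{t=1}^{k}\sum_{\ell=k+1}^{n}(a_{\ell-1}-a_\ell)=\sum_{k=1}^{n-1}k\,d_kd_{n-k}=\frac n2\sum_{k=1}^{n-1}d_kd_{n-k}.$$

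This proves (5). Since $c_\ell\in\theta\mathcal P$, the sequence $a_k$ is nonincreasing, so $v_r\le v_s$.

The monthly bills have nonnegative covariances [12], so $v_r\ge\operatorname{Var}O_1$. The proof of Proposition 3.1 writes $W_n^+$ as a sum of $n$ variables distributed as $O_1$. By the Cauchy–Schwarz inequality, $nv_s\le n^2\operatorname{Var}O_1$. Hence $v_s\le nv_r$.

For sharpness, let $B=n$, and let $X_t=1$ with probability $\varepsilon$ and $X_t=-n$ otherwise. Then $a_k=\varepsilon^k$ for $k\le n$, and $v_s=n\varepsilon^n(1-\varepsilon^n)$. By (5), $v_r=\varepsilon^n(1+O(\varepsilon))$. So $v_s/v_r\to n$ as $\varepsilon\to0$. ∎
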